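# A Short Proof of the Representation Theorem for Neural Networks with One Analog Unit

Claude

*Autonomous unpublished manuscript*

**Abstract**—Binary-state neural networks with one extra analog unit and rational weights, reading one symbol per update period, are known to be equivalent to finite automata with a register. Šíma proved that every language accepted by such an automaton can be built from cut languages by standard string operations. We give a short, self-contained proof of this representation theorem for every rational multiplier and initial register value. The alphabet is the edge set of a finite graph, the regular constraint is its set of accepting paths, and one induction yields both inclusions. We also give brief proofs of the partial converse, of regularity for quasi-periodic parameters with multiplier $0<|a|<1$, and of context-sensitivity, together with a non-context-free example with multiplier $3/2$.

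## I. INTRODUCTION

What a recurrent neural network can compute depends on the numbers allowed as its weights and states. Binary-state networks accept exactly the regular languages [1], whereas saturated-linear units with rational weights can simulate Turing machines [2]. Between these extremes lies the binary-state network with a single analog unit (NN1A), which Šíma [3] showed to be equivalent to a finite automaton with a register (FAR).

The main theorem of Šíma's paper [4, Theorem 2] describes the languages of this model by means of the cut languages of Šíma and Savický [5], [6]. A cut language consists of the digit strings whose value in a given base is below a threshold. The same paper contains a partial converse, a sufficient condition for regularity, a non-context-free example, and a context-sensitive upper bound. The representation was developed further in [7], and networks with more analog units are treated in [8].

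The proof in [4] encodes a computation by letters of two kinds, one of which records two consecutive transitions. It then lists the moments at which the register saturates, expands the register contents between them into power sums, and describes a regular language by a list of consistency conditions.

In this paper we prove the same theorem without these steps. Two observations make this possible. First, the expression in the theorem, with its star and its prefix operation, amounts to a rule for appending one letter. Second, the rule omits its interval test only at moments when the register is confined to a fixed finite set. At those moments the register value itself can be kept in a vertex of a finite graph. Every step of the automaton is then checked either by the graph or by the rule.

The ideas of cutting a computation at saturations and of compensating in the first digit after each cut are Šíma's [4]. Taking transitions as letters is standard in theorems of the Chomsky–Schützenberger type [9], [10]. Our contribution is the simpler encoding and its verification. The detailed comparison below is with [4]; we have not made a line-by-line comparison with the journal treatment [7].

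Sections II and III recall the two models. Section IV proves the representation theorem and its partial converse from the definition of a FAR alone. Sections V and VI, which are independent of Section IV, give direct proofs of the accompanying results on regularity and computational power. Section VII concludes.

## II. NEURAL ACCEPTORS WITH ONE ANALOG UNIT

An NN1A has neurons $1,\dots,s$. When neuron $j$ is updated, it applies its activation function to $\sum_{i=0}^s w_{ji}y_i$, where $y_i$ is the state of neuron $i$ and $y_0=1$. Neurons $j<s$ are threshold gates with integer weights and states in $\{0,1\}$. Neuron $s$ has rational weights and the activation function

$$\sigma(\xi)=\min\{1,\max\{0,\xi\}\}.$$

Updates follow a fixed periodic schedule. In each period, one input symbol is presented on a set $X$ of binary neurons, and the analog neuron is updated once. A binary output neuron reports acceptance after the last period. Details are in [4, Section II]. We use networks only through Theorem 1 below.

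## III. AUTOMATA WITH A REGISTER

Let $\mathbb I=[0,1]\cap\mathbb Q$. A FAR $A$ consists of

- a finite state set $Q$, a start state $q_0$, final states $F\subseteq Q$, and a finite input alphabet $\Sigma$;
- a partition of $\mathbb I$ into intervals $I_1,\dots,I_p$ with rational endpoints, where single points are allowed;
- a multiplier $a\in\mathbb Q$ and an initial register value $z_0\in\mathbb I$;
- transition functions $\delta_r:Q\times\Sigma\to Q$ and shift functions $\Delta_r:Q\times\Sigma\to\mathbb Q$, for $r=1,\dots,p$.

On reading $x\in\Sigma$, the automaton moves from the configuration $(q,z)\in Q\times\mathbb I$ to

$$\delta(q,z,x)=\bigl(\delta_r(q,x),\ \sigma(az+\Delta_r(q,x))\bigr),\qquad\text{where } z\in I_r. \tag{1}$$

The language $L(A)$ consists of the words that lead from $(q_0,z_0)$ into $F\times\mathbb I$.

The following known result transfers statements between automata and networks. It is not used in Section IV.

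**Theorem 1** ([3, Theorems 1 and 2], in the form given in [4, Section III]): *NN1A and FAR accept the same languages. The FAR simulating a network $N$ can be chosen with multiplier $w_{ss}$, shift values in $B_N$, and interval endpoints in $C_N$, where*

$$B_N=\Bigl\{\sum_{i=0}^{s-1}w_{si}y_i\Bigr\},\qquad C_N=\Bigl\{-\sum_{i=0}^{s-1}\frac{w_{ji}}{w_{js}}y_i\ \Big|\ j\notin X\cup\{s\},\ w_{js}\ne0\Bigr\}\cup\{0,1\},$$

*and $y_1,\dots,y_{s-1}$ range over $\{0,1\}$.*

## IV. THE REPRESENTATION OF FAR LANGUAGES

Throughout this section, $I_1=\{0\}$ and $I_p=\{1\}$. This is no restriction: splitting an interval, and giving its parts the same transition and shift functions, does not change (1).

We first recall the languages that occur in the theorem. Let $\Gamma$ be a finite alphabet partitioned into $\Gamma_1,\dots,\Gamma_p$, and put

$$\Gamma_\sigma=\Gamma_1\cup\Gamma_p,\qquad \Gamma_\lambda=\Gamma\setminus\Gamma_\sigma,\qquad R_0=\Gamma_\lambda^*\,\Gamma_\sigma .$$

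Given digits $b:\Gamma_\lambda\to\mathbb Q$, a word over $\Gamma_\lambda$ has the value $\operatorname{val}(y_1\dots y_k)=\sum_{i=0}^{k-1}b(y_{k-i})a^i$. Equivalently,

$$\operatorname{val}(\varepsilon)=0,\qquad \operatorname{val}(ty)=a\operatorname{val}(t)+b(y). \tag{2}$$

Define

$$L_r=\{t\in\Gamma_\lambda^+\mid \sigma(\operatorname{val}(t))\in I_r\}. \tag{3}$$

These are the languages [4, (14)–(15)], because the condition says that $\operatorname{val}(t)$ lies in $(-\infty,0]$ for $r=1$, in $I_r$ for $1<r<p$, and in $[1,\infty)$ for $r=p$. Finally, let

$$U=\bigcup_{r=1}^pL_r\Gamma_r\ \cup\ \Gamma\ \cup\ \{\varepsilon\},\qquad \mathcal L=U^{\mathrm{Pref}},\qquad K=(\mathcal L\cap R_0)^*\,\mathcal L. \tag{4}$$

Here $U^{\mathrm{Pref}}$ is the largest prefix-closed subset of $U$, that is, the set of words all of whose prefixes lie in $U$.

The *tail* of a word over $\Gamma$ is its longest suffix in $\Gamma_\lambda^*$. The next lemma is all we need to know about $K$.

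**Lemma 1:** *The empty word is in $K$. If $v\in\Gamma^*$ has tail $t$, and $y\in\Gamma_r$, then*

$$vy\in K\iff v\in K\ \text{ and }\ (t=\varepsilon\ \text{ or }\ t\in L_r).$$

*Proof:* We have $\varepsilon\in\mathcal L\subseteq K$. Cutting $v$ after each letter of $\Gamma_\sigma$ gives its unique factorization $v=t_1\cdots t_m\,t$ with $t_i\in R_0$ and $t\in\Gamma_\lambda^*$. Since $\varepsilon\in\mathcal L\subseteq\Gamma_\lambda^*\cup R_0$, we have $v\in K$ iff $t_1,\dots,t_m,t\in\mathcal L$. Likewise, $vy\in K$ iff $t_1,\dots,t_m,ty\in\mathcal L$. Now $ty\in\mathcal L$ iff $t\in\mathcal L$ and $ty\in U$, and $ty\in U$ iff $t=\varepsilon$ or $t\in L_r$. ∎

The following is [4, Theorem 2], without the normalization $z_0=0$.

**Theorem 2:** *Let $A$ be a FAR with multiplier $a$ and intervals $I_1=\{0\},I_2,\dots,I_p=\{1\}$. There are a finite alphabet $\Gamma$ partitioned into $\Gamma_1,\dots,\Gamma_p$, a mapping $b:\Gamma_\lambda\to\mathbb Q$, a regular language $R\subseteq\Gamma^*$, and a letter-to-letter morphism $h:\Gamma^*\to\Sigma^*$ such that*

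$$L(A)=h\bigl((\mathcal L\cap R_0)^*\,\mathcal L\ \cap\ R\bigr).$$

*Proof:* Let $Z$ be the finite set consisting of $z_0$ and all register values that one transition can produce from the register value $0$ or $1$. Form a directed multigraph on the vertex set $Q\times(Z\cup\{\bot\})$, where $\bot$ means that the register value is not stored.

For each vertex $(q,u)$, symbol $x\in\Sigma$, and index $r$ such that $u=\bot$ or $u\in I_r$, there is an edge $y=(q,u,x,r)$. It leads from $(q,u)$ to

$$\begin{cases}\delta(q,0,x)&\text{if } r=1,\\ \delta(q,1,x)&\text{if } r=p,\\ (\delta_r(q,x),\bot)&\text{otherwise.}\end{cases} \tag{5}$$

Let $\Gamma$ be the set of edges, and $\Gamma_r$ the set of edges with last component $r$. Put $h(y)=x$ and, for $y\in\Gamma_\lambda$,

$$b(y)=au+\Delta_r(q,x), \tag{6}$$

where $\bot$ counts as $0$ in arithmetic. By a *path* we mean a possibly empty sequence of consecutive edges starting at $(q_0,z_0)$. Let $R$ be the set of paths ending at a vertex whose state is in $F$. The graph is a finite automaton for $R$, so $R$ is regular.

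*Claim.* For every $\mathbf x\in\Sigma^*$ there is exactly one path $v\in K$ with $h(v)=\mathbf x$. If $t$ is its tail and $(q,z)$ is the configuration of $A$ after reading $\mathbf x$, then either

- (i) $t=\varepsilon$ and $v$ ends at $(q,z)$, or
- (ii) $t\ne\varepsilon$, $v$ ends at $(q,\bot)$, and $z=\sigma(\operatorname{val}(t))$.

In both cases $v\in R$ iff $q\in F$, so the claim gives $L(A)=h(K\cap R)$.

We prove the claim by induction. For $\mathbf x=\varepsilon$, the empty path satisfies (i). Suppose that the claim holds for $\mathbf x$, with $v$ ending at $(q,u)$, and let $x\in\Sigma$. By Lemma 1, $K$ is prefix-closed. Hence a path in $K$ with image $\mathbf xx$ must be $vy$ with $y=(q,u,x,r)$, and only $r$ remains to be chosen.

In case (i), Lemma 1 imposes no condition on $r$, and $y$ is an edge iff $z\in I_r$. In case (ii), $y$ is an edge for every $r$, and Lemma 1 with (3) shows that $vy\in K$ iff $z\in I_r$. Thus exactly one $r$ is possible, and it is the one that $A$ uses in (1).

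If $r=1$ or $r=p$, then $z=0$ or $z=1$, respectively. So $vy$ ends at $\delta(q,z,x)$ and has an empty tail, which is (i).

If $1<r<p$, then $vy$ ends at $(\delta_r(q,x),\bot)$ and has tail $ty$. Moreover, $z=\operatorname{val}(t)+u$. This is immediate in case (i), and in case (ii) it holds because $0<z<1$ forces $\operatorname{val}(t)=z$. By (2) and (6),

$$\operatorname{val}(ty)=a\operatorname{val}(t)+au+\Delta_r(q,x)=az+\Delta_r(q,x).$$

The new register value is therefore $\sigma(\operatorname{val}(ty))$, which is (ii). ∎

The claim also shows that $h$ is a bijection from $K\cap R$ onto $L(A)$.

*Remark:* The stored value $u$ replaces the contextual symbols of [4, (17)–(19)], and (6) replaces the three-case digit formula [4, (23)]. The last display does the work of the expansions [4, (20)–(22), (24)].

The edge condition $u\in I_r$ covers the test [4, (25)] on consecutive saturations. It also checks the interval of the first unsaturated value after a saturation. That check is not among the conditions explicitly listed for $R$ in [4], but it is needed for $h(K\cap R)\subseteq L(A)$, since by Lemma 1 the language $K$ tests nothing at that position.

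Lemma 1 also gives the partial converse [4, Theorem 3].

**Theorem 3:** *Let $K$ be defined by (2)–(4) from any $a\in\mathbb Q$, any partition $I_1=\{0\},\dots,I_p=\{1\}$ as above, any partitioned alphabet $\Gamma$, and any $b:\Gamma_\lambda\to\mathbb Q$. For every regular $R\subseteq\Gamma^*$, some FAR accepts $K\cap R$.*

*Proof:* It suffices to accept $K$, since the finite control can run a deterministic automaton for $R$ in parallel. Use the given multiplier and intervals, states $q_0,q_1,q_2$, final states $q_0,q_1$, and $z_0=0$.

The shift on a letter $y$ is $b(y)$ for $y\in\Gamma_\lambda$, and $-|a|$ for $y\in\Gamma_\sigma$. Put $\delta_r(q,y)=q_2$ if $q=q_2$, or if $q=q_1$ and $y\notin\Gamma_r$. In all other cases, move to $q_0$ for $y\in\Gamma_\sigma$ and to $q_1$ for $y\in\Gamma_\lambda$.

We show by induction that a word outside $K$ leads to $q_2$, while a word in $K$ with tail $t$ leads to $(q_0,0)$ if $t=\varepsilon$, and to $(q_1,\sigma(\operatorname{val}(t)))$ otherwise. For the states, the induction step is Lemma 1. For the register, a letter of $\Gamma_\sigma$ resets it to $0$, because $az-|a|\le0$. A letter $y\in\Gamma_\lambda$ keeps the word in $K$ only if $t=\varepsilon$ or $0<\operatorname{val}(t)<1$. In that case the register holds $\operatorname{val}(t)$ and changes to $\sigma(\operatorname{val}(ty))$ by (2). ∎

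## V. NN1A AND REGULAR LANGUAGES

Let $0<|a|<1$ and let $B\subset\mathbb Q$ be finite. Following [4], [5], a series $\sum_{k\ge0}b_ka^k$ with $b_k\in B$ is *eventually quasi-periodic* if there are a number $P$ and indices $0\le k_1<k_2<\cdots$ such that

$$\sum_{j=0}^{m_i-1}b_{k_i+j}\,a^j=(1-a^{m_i})P\qquad\text{for all } i\ge1,\ \text{where } m_i=k_{i+1}-k_i .$$

By telescoping, the *remainder* $\sum_{j\ge0}b_{k+j}a^j$ then equals $P$ for every $k=k_i$. A number $c$ is *$a$-quasi-periodic within $B$* if every series of this form with sum $c$ is eventually quasi-periodic.

A finite automaton was constructed directly in [3] under a stronger notion of quasi-periodicity. The link between quasi-periodicity and finiteness of the set of remainders is due to Šíma and Savický [5], [6]. The next proof combines these ideas.

**Theorem 4:** *Let $A$ be a FAR with $0<|a|<1$ whose shift values lie in a finite set $B\subset\mathbb Q$. If every endpoint of its intervals is $a$-quasi-periodic within $B$, then $L(A)$ is regular.*

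*Proof:* Draw an arrow from $c\in\mathbb I$ to $(c-\beta)/a$ whenever $\beta\in B$ and this number lies in $\mathbb I$. Let $S$ consist of the endpoints, which include $0$ and $1$, and all numbers reachable from them.

Suppose that $S$ is infinite. There are finitely many endpoints and all out-degrees are finite. König's lemma therefore gives an infinite path of distinct numbers $c_0,c_1,\dots$ starting at an endpoint. Along it, $c_k=b_k+ac_{k+1}$ with $b_k\in B$. The $c_k$ are bounded, so $c_k=\sum_{j\ge0}b_{k+j}a^j$. This is a series for $c_0$ with pairwise distinct remainders, contrary to the hypothesis. Hence $S$ is finite.

For $z,z'\in\mathbb I$, write $z\sim z'$ if $\operatorname{sgn}(z-c)=\operatorname{sgn}(z'-c)$ for all $c\in S$. There are finitely many classes, and each lies in one interval $I_r$.

Let $z\sim z'$ and $\beta\in B$. For each $c\in S$, the number $(c-\beta)/a$ is in $S$ or outside $[0,1]$, so $az+\beta$ and $az'+\beta$ compare with $c$ in the same way. As $0,1\in S$, the function $\sigma$ sends both to $0$, sends both to $1$, or leaves both unchanged. Thus $\sigma(az+\beta)\sim\sigma(az'+\beta)$, and (1) induces a finite automaton on $Q\times(\mathbb I/{\sim})$ that accepts $L(A)$. ∎

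By Theorem 1, a network $N$ with $0<|w_{ss}|<1$ accepts a regular language whenever every $c\in C_N$ is $w_{ss}$-quasi-periodic within $B_N$. This includes [4, Theorem 5], whose assumption of quasi-periodicity within $B_N\cup\{0,1\}$ implies ours.

## VI. BOUNDS ON THE POWER OF NN1A

The two statements below are [4, Theorems 7 and 9]. By Theorem 1 it suffices to prove them for FAR. The first proof uses the familiar denominator argument for aperiodicity in base $3/2$.

**Theorem 5:** *Some NN1A accepts a language that is not context-free.*

*Proof:* Take $\Sigma=\{x\}$, $a=3/2$, $z_0=0$, $I_1=[0,1/3)$, $I_2=[1/3,1]$, and the constant shifts $\Delta_1=1/2$ and $\Delta_2=-1/2$. Let $Q=\{1,2\}$, $q_0=1$, $F=\{1\}$, and $\delta_r(q,x)=r$.

Both affine maps send their intervals into $[0,1]$. The register therefore satisfies $z_{n+1}=(3z_n+e_n)/2$ with $e_n=\pm1$, and $x^{n+1}$ is accepted iff $e_n=1$. By induction, $z_n$ has reduced denominator $2^n$, so the $z_n$ are distinct.

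A context-free language over one letter is regular [11]. If ours were context-free, there would thus be an $m\ge1$ with $e_{n+m}=e_n$ for all large $n$. From then on, the nonzero difference $z_{n+m}-z_n$ would be multiplied by $3/2$ at every step. This is impossible for numbers in $[0,1]$. ∎

The example in [4] shows in addition that a multiplier of absolute value below $1$ suffices. Our one-letter example does not give that refinement.

**Theorem 6:** *Every language accepted by an NN1A is decidable in deterministic linear space, and hence is context-sensitive.*

*Proof:* Let $D$ be a positive common denominator of $a$, $z_0$, and all shift values. By (1), after $k$ steps the register equals $m/D^{k+1}$ for an integer $0\le m\le D^{k+1}$. The two integers $m$ and $D^{k+1}$ occupy $O(k+1)$ bits. Finding the current interval and performing a transition require only additions, comparisons, and multiplications by fixed integers. A deterministic linear bounded automaton can therefore simulate the FAR, and such automata accept only context-sensitive languages [12]. ∎

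## VII. CONCLUSION

The representation theorem follows from a one-letter rule for the language $K$ and one induction along the paths of a finite graph. The rule checks the register while the tail is nonempty, and the graph checks it while the tail is empty. The argument holds for every rational multiplier and gives each accepted word a unique encoding. The same rule yields the partial converse. We have not addressed the questions raised in [4] of whether FAR languages are closed under morphisms and of an exact criterion for their regularity.
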